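# A multiscale discrepancy principle for statistical inverse problems, with oracle inequalities for conjugate gradient iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanchard and Mathé showed that a weighted discrepancy principle regularizes inverse problems under white noise when the normal operator is of trace class. Their rule is order optimal if its weight is tuned to the unknown smoothness. We remove the tuning by testing the residual at several scales. For conjugate gradient iteration and for linear regularization this gives an oracle inequality in the reconstruction norm, for every such operator and without a source condition. The rule attains the a priori rates adaptively for exactly those operators for which some estimator does. Under a regularity assumption on the spectrum we also characterize the operators for which the error of the best conjugate gradient iterate can be matched, and the rule matches it for all of them.

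## 1. Setting and notation

We want to recover $x^\dagger\in X$ from
$$y^\sigma=Tx^\dagger+\sigma\xi, \tag{1}$$
where $T\colon X\to Y$ is a bounded operator between real Hilbert spaces, $\xi$ is Gaussian white noise, and $\sigma>0$ is known. Put $A:=T^*T$.

**Assumption 1.** The operator $A$ is injective and of trace class, and $\|A\|=1$.

This is assumed throughout. Only the trace condition is restrictive, since we may pass to $\ker(T)^\perp$ and rescale. Let $1=s_1\ge s_2\ge\dots>0$ be the eigenvalues of $A$, with orthonormal eigenvectors $e_j$. Applying $T^*$ to (1) gives
$$z^\sigma=Ax^\dagger+\sigma\zeta,\qquad \zeta=\sum_j\sqrt{s_j}\,\xi_je_j\in X, \tag{2}$$
with independent standard normal $\xi_j$.

We write $E_\lambda:=\chi_{(0,\lambda]}(A)$, $E_\lambda^\perp:=I-E_\lambda$ and $\ell(t):=\log(e/t)$. An exponent $q\ge1$ is fixed, and $\|\cdot\|_q:=(\mathbb E\|\cdot\|^q)^{1/q}$. Besides the effective dimension $\mathcal N$ we use the variance function $\mathcal V$:
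$$\mathcal N(\lambda):=\operatorname{Tr}[A(A+\lambda)^{-1}],\qquad \mathcal V(\lambda):=\operatorname{Tr}[A(A+\lambda)^{-2}]\le\mathcal N(\lambda)/\lambda. \tag{3}$$

An *index function* is a continuous non-decreasing function $\psi$ on $[0,\infty)$ which vanishes exactly at $0$. It is *majorized by the power $\mu$* if $\psi(t)/t^\mu$ is non-increasing. Its source set is $A_\psi:=\{\psi(A)v:\|v\|\le1\}$, and the *a priori rate* is
$$R_\psi(\sigma):=\inf_{0<\lambda\le1}\Big\{\psi(\lambda)+\sigma\sqrt{\mathcal N(\lambda)/\lambda}\Big\}. \tag{4}$$
For small $\sigma$ this agrees, within a factor $2$, with the rate $\psi(\Theta_{\varrho_{\mathcal N}\psi}^{-1}(\sigma))$ of Blanchard and Mathé [3].

The rule in [3] monitors $\|(A+\lambda)^{-1/2}(z^\sigma-Ax_k)\|$ for a single $\lambda$. The main result there, Theorem 2, covers linear schemes and conjugate gradient (**cg**) iteration. It yields (4), up to an exponential remainder, if $\lambda$ is chosen from $\psi$. Without knowledge of $\psi$ it yields a slower rate in general.

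Several later studies address this gap.

- For linear schemes, Lu and Mathé [18] and Jin and Mathé [12] couple $\lambda$ to the regularization parameter. They lose a logarithmic factor and need a self-similar solution.
- Jahn [10, 11] combines discrepancies at many discretization levels. He obtains bounds in probability for spectral cut-off and other linear filters.
- Adaptation without logarithmic loss is known for linear filters through risk hulls [6] and calibrated Lepskiĭ rules [17, 20].
- The closest work on conjugate gradients is by Hucker and Reiß [9]. They stop an interpolated iteration in dimension $D$ and prove an oracle-type inequality for the prediction error, with remainder $\sigma^2\sqrt D$. For the reconstruction error they obtain minimax rates under polynomial spectral decay, in a range of Hölder smoothness that depends on $D$.

Our main contribution concerns **cg**, whose filter depends on the data. Theorem 1 is an oracle inequality for the reconstruction error under Assumption 1 alone. Theorem 2 shows that the rule attains (4) adaptively whenever any estimator can. Theorem 3 compares the stopped iterate with the iterate that is best for the realized noise. To our knowledge, no bound of the first or third kind was known for a data-driven choice among **cg** iterates. Section 5 extends the results to the variant studied in [9], and Section 6 contains the proofs.

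## 2. Regularization schemes

We describe the schemes for general data $z=Ax^\dagger+\varepsilon$ with $\varepsilon\in X$. Each produces elements $x_k=g_k(A)z$ and decreasing parameters $\alpha_k$, starting from $g_0=0$ and $\alpha_0=\infty$. We put
$$r_k(t):=1-tg_k(t),\qquad \rho_k:=z-Ax_k=r_k(A)z.$$

### 2.1. Linear regularization

**Definition 1.** A *linear regularization* is a family of functions $g_\alpha$ on $(0,1]$, $\alpha>0$, such that $r_\alpha(t):=1-tg_\alpha(t)$ and $g_\alpha$ satisfy
$$|r_\alpha|\le\gamma_1,\qquad |g_\alpha|\le\gamma_*/\alpha$$
with constants $\gamma_1,\gamma_*\ge1$. It is *monotone* if $|r_\alpha(t)|$ is non-decreasing in $\alpha$, which implies $|r_\alpha|\le1$. It has *qualification* $\psi$ if $|r_\alpha(t)|\psi(t)\le\gamma\psi(\alpha)$ for all $t,\alpha$ and some constant $\gamma$.

For $k\ge1$ we take $g_k:=g_{\alpha_k}$ and $\alpha_k:=\bar\alpha p^k$, where $p\in(0,1)$ and $\bar\alpha>0$. The *bias function* is
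$$B(\alpha):=\sup_{\alpha'\le\alpha}\|r_{\alpha'}(A)x^\dagger\|.$$

### 2.2. Conjugate gradient iteration

As in [3], the **cg** iterate is defined by
$$\|z-Ax_k\|=\min\{\|z-Ax\|: x\in\mathcal K_k\},\qquad \mathcal K_k:=\operatorname{span}\{z,\dots,A^{k-1}z\}. \tag{5}$$
The sequence ends if $\rho_k=0$. Let $\omega$ be the spectral measure of $z$, so that $\int f\,d\omega=\langle f(A)z,z\rangle$, and let $d\nu:=t\,d\omega$. The following is classical, see [8, Ch. 2].

**Fact 1.** *The polynomial $r_k$ has degree $k$ and is orthogonal in $L^2(\nu)$ to all polynomials of lower degree. It has zeros $0<t_{1,k}<\dots<t_{k,k}\le1$, so that*
$$r_k(t)=\prod_i(1-t/t_{i,k}),\qquad \alpha_k^{-1}:=|r_k'(0)|=\sum_i t_{i,k}^{-1}\ge k. \tag{6}$$
*If $\rho_k\ne0$, there is a convex combination $u_k$ of $r_0,\dots,r_k$ with*
$$r_k-r_{k+1}=\pi_k\,t\,u_k,\qquad \pi_k=\frac{\int u_k^2\,d\nu}{\int t\,u_k^2\,d\nu}=\frac1{\alpha_{k+1}}-\frac1{\alpha_k}. \tag{7}$$

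Here (7) is the Christoffel–Darboux formula, and the weight of $r_j$ in $u_k$ is proportional to $1/\int r_j^2\,d\nu$. Fact 1 gives
$$1-t/\alpha_k\le r_k(t)\le1,\qquad 1-t/\alpha_k\le u_k(t)\le1\qquad(0\le t\le\alpha_k). \tag{8}$$
For **cg** we set $\gamma_1=\gamma_*=1$ and $B(\alpha):=\|e^{-A/(2\alpha)}x^\dagger\|$.

## 3. Discrepancy principle

### 3.1. The multiscale rule under deterministic noise

At scale $\lambda>0$ we measure the residual and the noise by
$$D_k(\lambda):=\|(A+\lambda)^{-1}\rho_k\|,\qquad \Delta(\lambda):=\|(A+\lambda)^{-1}\varepsilon\|.$$

**Definition 2.** A *noise profile* is a decreasing bijection $\delta$ of $(0,\infty)$ for which $\lambda\delta(\lambda)$ is non-decreasing. We put $\delta(\infty):=0$. Given $\sigma>0$, the associated levels and scales are
$$\delta_i:=2^i\sigma,\qquad \lambda_i:=\delta^{-1}(\delta_i),\qquad i=0,1,\dots \tag{9}$$

Since $\lambda_i\delta_i$ is non-increasing in $i$, we have $\lambda_{i+1}\le\lambda_i/2$. For linear schemes we always take $\bar\alpha\ge\lambda_0$.

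**Definition 3 (multiscale discrepancy principle).** Given $\tau>\gamma_1$ and $J\in\mathbb N\cup\{\infty\}$, let $\hat k$ be the smallest $k\ge0$ such that
$$D_k(\lambda_i)\le\tau\delta_i\quad\text{for all } i\le J\text{ with }\lambda_i\le\alpha_k. \tag{10}$$

**Remark 1.** The weight $(A+\lambda)^{-1}$ is that of the Raus–Gfrerer type rule in [12], which uses the single scale $\lambda=\alpha_k$. Testing all finer scales follows Lepskiĭ [16], see also [10]. Unlike [3, 12], we need no separate emergency stop.

Each test requires a solve with $A+\lambda_i$. The rule is therefore more expensive than the residual rules of [2, 9], and we make no claim of computational optimality.

**Proposition 1.** *Let $\|x^\dagger\|\le2^J\sigma$, and let $M\ge0$ be an integer with $\Delta(\lambda_i)\le\delta_i$ for all $i\ge M$. Let $\mathcal E$ be one of the following numbers:*

(a) *$B(\alpha)+\delta(\alpha)$, for any $\alpha>0$;*

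(b) *$\|x^\dagger-x_k\|+\delta(\alpha_k)$, for any $k\ge0$, if the scheme is **cg** or a monotone linear regularization.*

*Then $\hat k$ is finite and*
$$\|x^\dagger-x_{\hat k}\|\le C(\mathcal E+2^M\sigma). \tag{11}$$
*For **cg** the constant depends only on $\tau$. For linear schemes it depends only on $(\tau,\gamma_1,\gamma_*,p)$.*

### 3.2. Calibration for white noise

We return to $\varepsilon=\sigma\zeta$. Fix $\kappa>0$ and put
$$\mathcal W(\lambda):=\sup_j\frac{s_j\ell(s_j)}{(s_j+\lambda)^2},\qquad \delta_\sigma(\lambda):=(1+\kappa)\,\sigma\Big(\sqrt{\mathcal V(\lambda)}+\sqrt{(q+1)\mathcal W(\lambda)}\Big). \tag{12}$$
The functions $\mathcal V$, $\mathcal W$ and $\mathcal N(\lambda)/\lambda$ are non-increasing, and they become non-decreasing when multiplied by $\lambda^2$. If $\dim X=\infty$, then $\mathcal V$ is unbounded and $\delta_\sigma$ is a noise profile. Since $t\ell(t)$ increases on $(0,1]$, we have $\mathcal W(\lambda)\le\ell(\lambda)/\lambda$ for $\lambda\le1$.

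**Lemma 3.1.** *Let $\delta\ge\delta_\sigma$ be a noise profile, and let $M\ge0$ be the smallest integer with $\Delta(\lambda_i)\le\delta_i$ for all $i\ge M$. Then $\mathbb E[2^{qM}]\le C(q,\kappa)$.*

## 4. Error bounds for the multiscale discrepancy principle

### 4.1. Main error bound

**Theorem 1.** *Consider model (2). Let $\hat k$ be given by Definition 3 with a noise profile $\delta\ge\delta_\sigma$, and let $\|x^\dagger\|\le2^J\sigma$. There is a random variable $Z$ with $\|Z\|_q\le C(q,\kappa)$ such that, almost surely,*
$$\|x^\dagger-x_{\hat k}\|\le C\Big(\inf_{\alpha>0}\{B(\alpha)+\delta(\alpha)\}+\sigma Z\Big). \tag{13}$$
*For **cg** and for monotone linear regularization we also have*
$$\|x^\dagger-x_{\hat k}\|\le C\Big(\inf_{k\ge0}\{\|x^\dagger-x_k\|+\delta(\alpha_k)\}+\sigma Z\Big). \tag{14}$$
*The constant is that of Proposition 1. It does not depend on $A$, $x^\dagger$, $\sigma$ or $J$.*

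*Proof.* Apply Proposition 1 to each realization of the noise, with $M$ from Lemma 3.1, and put $Z:=2^M$. □

**Remark 2.** For $J=\infty$ there is no condition on $x^\dagger$. For $J=\lceil2\log_2(1/\sigma)\rceil$ it suffices that $\|x^\dagger\|\le1/\sigma$.

Any larger profile may replace $\delta_\sigma$. For instance, the supremum defining $\mathcal W$ may be extended to all $s\in(0,1]$. This preserves the bound $\ell(\lambda)/\lambda$ and requires no individual eigenvalues. It also gives a profile when $\dim X<\infty$, and then Theorem 1 holds with no dimension-dependent remainder.

In the rest of this section $\dim X=\infty$ and $\delta=\delta_\sigma$. We take $J=J(\sigma)$ with $2^J\sigma\ge1$ and $2^J\sigma\to\infty$ as $\sigma\to0$.

### 4.2. A posteriori rates

**Corollary 1.** *Consider a linear regularization with qualification $\psi$, or **cg** with $\psi$ majorized by some power $\mu$. If $2^J\sigma\ge\psi(1)$, then*
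$$\sup_{x^\dagger\in A_\psi}\|x^\dagger-x_{\hat k}\|_q\le C\inf_{0<\lambda\le1}\Big\{\psi(\lambda)+\sigma\sqrt{\mathcal V(\lambda)+\mathcal W(\lambda)}\Big\}. \tag{15}$$
*The constant depends on the parameters in Proposition 1, on $q$ and $\kappa$, and on $\gamma$ or $\mu$, respectively.*

*Proof.* In the linear case $B(\lambda)\le\gamma\psi(\lambda)$. For **cg**,
$$B(\lambda)\le\psi(\lambda)\sup_{y\ge0}e^{-y/2}\max\{1,y^\mu\}.$$
Insert this in (13). The term $\sigma\|Z\|_q$ is absorbed because $\mathcal V\ge1/4$ on $(0,1]$. □

The rule uses neither $\psi$ nor $\mu$. Linear schemes need only qualification $\psi$, in place of the higher qualification required in [3, Thm. 2]. Whether (4) can be reached adaptively is decided by the spectrum.

**Theorem 2.** *The following are equivalent.*

1. *$\sup_j \ell(s_j)/\mathcal N(s_j)<\infty$.*
2. *For every index function $\psi$ majorized by a power, **cg** stopped at $\hat k$ satisfies $\sup_{x^\dagger\in A_\psi}\|x^\dagger-x_{\hat k}\|_q=O(R_\psi(\sigma))$ as $\sigma\to0$.*
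3. *For some $0<\mu<\mu'$, a single family of estimators $\hat x^\sigma$ satisfies $\sup_{x^\dagger\in A_\psi}\|x^\dagger-\hat x^\sigma\|_q=O(R_\psi(\sigma))$ for both $\psi(t)=t^\mu$ and $\psi(t)=t^{\mu'}$.*

*Under condition 1, the bound in 2 also holds for every linear regularization with qualification $\psi$.*

Since $\mathcal N(s_j)\ge j/2$, condition 1 holds whenever the eigenvalues decay at most exponentially.

### 4.3. Comparison with the best iterate

To remove the term $\delta(\alpha_k)$ from (14), we must bound the error of every **cg** iterate from below. For this we require that the spectrum below $\lambda$ carries a fixed share of $\mathcal V(\lambda)$.

**Assumption 2.** There is $K_0$ such that $\lambda^2\mathcal V(\lambda)\le K_0\sum_{s_j\le\lambda}s_j$ for $0<\lambda\le1$.

This is a version in expectation of the noise condition of Kindermann and Neubauer [14].

**Theorem 3.** *Let $x_k$ be the **cg** iterates. Under Assumption 2 the following are equivalent.*

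1. *$\sup_j \ell(s_j)/\big(s_j\mathcal V(s_j)\big)<\infty$.*
2. *There is a constant $C$ such that, for all $\sigma>0$ and $\|x^\dagger\|\le2^J\sigma$, almost surely*
$$\|x^\dagger-x_{\hat k}\|\le C\Big(\inf_{k\ge0}\|x^\dagger-x_k\|+\sigma Z'\Big), \tag{16}$$
*where $Z'$ is a random variable with $\|Z'\|_q\le C$.*
3. *There are estimators $\hat x^\sigma$ and a constant $C$ such that, for all $\sigma\le1$ and $\|x^\dagger\|\le1$,*
$$\|x^\dagger-\hat x^\sigma\|_q\le C\Big(\big\|\inf_k\|x^\dagger-x_k\|\big\|_q+\sigma\Big).$$

*The implication from 3 to 1 does not need Assumption 2.*

The infimum in (16) is taken for each realization of the noise. An additive term cannot be avoided, because this infimum vanishes at $x^\dagger=0$.

**Example 1 (moderately ill-posed problems).** Let $s_j\asymp j^{-2r}$ with $r>1/2$. Then $\mathcal N(\lambda)$, $\lambda\mathcal V(\lambda)$ and $\lambda^{-1}\sum_{s_j\le\lambda}s_j$ are all of order $\lambda^{-1/(2r)}$. Hence (16) holds. For $\psi(t)=t^\mu$ and every $\mu>0$, stopped **cg** attains the minimax order (see [5])
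$$\sigma^{\mu/(\mu+1/2+1/(4r))}.$$
The a posteriori bound in [3, Cor. 2] is of order $\sigma^{\mu/(\mu+1)}\sqrt{\log(1/\sigma)}$.

**Example 2 (severely ill-posed problems).** Let $s_j\asymp\exp(-j^\beta)$, so that $\mathcal N(\lambda)\asymp\ell(\lambda)^{1/\beta}$. For $0<\beta\le1$, Assumption 2 holds and $\lambda\mathcal V(\lambda)\asymp\ell(\lambda)^{1/\beta-1}$. For $\beta>1$, the function $\lambda\mathcal V(\lambda)$ is bounded.

Thus the a priori rates are attainable adaptively exactly when $\beta\le1$, and the best iterate can be matched exactly when $\beta\le1/2$. For $\psi(t)=t^\mu$, Corollary 1 gives
$$\big(\sigma^2\log^a(1/\sigma)\big)^{\mu/(2\mu+1)},\qquad a=\max\{1/\beta-1,\,1\}.$$
The a priori rate (4) has $a=1/\beta$, so for $\beta<1$ our a posteriori bound is of strictly smaller order.

## 5. Extension to conjugate gradients for the normal equation

The variant studied in [9], known as CGNE, minimizes $\langle Ax,x\rangle-2\langle z,x\rangle$ over $\mathcal K_k$. Fact 1 and (8) hold for it with $\nu:=\omega$. We keep the definitions of $\alpha_k$ and $B$.

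**Proposition 2.** *If $\tau\ge22$, all statements about **cg** in Sections 3 and 4 hold for CGNE.*

Neither variant requires interpolation between iterates. We have not tried to optimize the constants.

## 6. Proofs

### 6.1. Bounds for the discrepancies

**Lemma 6.1.** *For the schemes of Section 2,*
$$|r_k(t)|\le\gamma_1,\qquad |g_k(t)|\le\gamma_*/\alpha_k\qquad(0<t\le\min\{\alpha_k,1\}). \tag{17}$$
*Moreover, for $0<\lambda\le\alpha_l$,*
$$D_l(\lambda)\le\gamma_1\big(B(\alpha_l)+\Delta(\lambda)\big)\qquad(l\ge1), \tag{18}$$
$$D_l(\lambda)\le\gamma_1\big(\|x^\dagger-x_k\|+\Delta(\lambda)\big)\qquad(l\ge k). \tag{19}$$
*For non-monotone linear schemes, (19) is asserted only for $k=0$.*

*Proof.* The bounds (17) follow from Definition 1 and from (8). Since $\rho_k=A(x^\dagger-x_k)+\varepsilon$, we have $D_k(\lambda)\le\|x^\dagger-x_k\|+\Delta(\lambda)$. For (19) it therefore suffices to show $D_l\le\gamma_1D_k$. For linear schemes this and (18) are immediate, so we consider **cg**.

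We first show that
$$\int(t+\lambda)^{-n}r_ir_j\,d\nu\ge0\qquad\text{for all } i,j\text{ and }n=1,2. \tag{20}$$
The sign argument is known from birth-and-death processes [13] and from the Lanczos method [7]. The normalized non-zero $r_j$ form an orthonormal basis of $L^2(\nu)$. In this basis, multiplication by $t$ is a tridiagonal matrix $\mathbf J$ with spectrum in $[0,1]$. Its entries next to the diagonal are negative, because the leading coefficients of the $r_j$ alternate in sign. Hence $I-\mathbf J$ has non-negative entries. So do
$$(\mathbf J+\lambda)^{-1}=\sum_{n\ge0}(1+\lambda)^{-n-1}(I-\mathbf J)^n$$
and its square, which proves (20).

By (7) and (20),
$$D_k(\lambda)^2-D_{k+1}(\lambda)^2=\pi_k\int(t+\lambda)^{-2}u_k(r_k+r_{k+1})\,d\nu\ge0.$$
This proves (19).

For (18) we use a weighted form of Nemirovskii's argument [19], together with the exponential bound of [9, Lemma 4.7]. Put $a:=t_{1,l}$ and $w(t):=(t+\lambda)^{-2}$. Orthogonality of $r_l$ to $r_l/(a-t)$ gives
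$$\int_{t>a}r_l^2\,d\omega\le\int_{t>a}r_l^2\frac{t}{t-a}\,d\omega=\int_{t<a}r_l^2\frac t{a-t}\,d\omega.$$
On $[0,a]$ we have $0\le r_l\le\min\{1-t/a,\,e^{-t/\alpha_l}\}$ by (6). As $w$ is decreasing, it follows that
$$D_l(\lambda)^2\le\int_{t<a}w\,r_l^2\frac a{a-t}\,d\omega\le\int w\,e^{-t/\alpha_l}\,d\omega\le\big(B(\alpha_l)+\Delta(\lambda)\big)^2. \tag{21}$$
□

### 6.2. Control of the last step

A single **cg** step can reduce $\alpha_k$ by an arbitrarily large factor. The next lemma shows that a step taken after a failed test cannot go far below the relevant scale. From now on,
$$b:=\min\{1,(\tau-\gamma_1)/2\},\qquad\theta:=b^2/36.$$

**Lemma 6.2.** *Consider **cg**, and let $m\ge0$ satisfy*
$$\|E_{\lambda_m}x^\dagger\|\le b\delta_m,\qquad\Delta(\lambda_i)\le\delta_i\quad(i\ge m). \tag{22}$$
*If $\alpha_k>\lambda_m$ and (10) fails at $k$, then $\alpha_{k+1}\ge\theta^2\lambda_m$.*

*Proof.* Write $\bar\lambda:=\lambda_m$ and $U:=\bar\lambda\delta_m$. For $0<c\le1$, (22) gives
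$$\|E_{c\bar\lambda}z\|\le c\bar\lambda b\delta_m+(1+c)\bar\lambda\Delta(\bar\lambda)\le(1+2c)U\le3U. \tag{23}$$
Choose $i$ with $\lambda_i\le\alpha_k$ and $D_k(\lambda_i)>\tau\delta_i\ge(1+2b)\delta_i$. We claim that
$$\|E^\perp_{\theta\bar\lambda}\rho_k\|\ge bU.$$

If $i\le m$, then $\|\rho_k\|\ge\lambda_iD_k(\lambda_i)\ge(1+2b)U$. By (8) and (23), $\|E_{\theta\bar\lambda}\rho_k\|\le(1+2\theta)U\le(1+b)U$, and the claim follows.

If $i>m$, then (8) and (22) give
$$\|(A+\lambda_i)^{-1}E_{\bar\lambda}\rho_k\|\le\|E_{\bar\lambda}x^\dagger\|+\Delta(\lambda_i)\le(1+b)\delta_i. \tag{24}$$
Hence $b\delta_i\le\|(A+\lambda_i)^{-1}E_{\bar\lambda}^\perp\rho_k\|\le\|E_{\bar\lambda}^\perp\rho_k\|/\bar\lambda$, and the claim follows again.

The polynomial $u_k$ has degree at most $k$ and $u_k(0)=1$. So $\|u_k(A)z\|\ge\|\rho_k\|$ by (5). On $(0,\theta\bar\lambda]$ we have $u_k^2-r_k^2\le2\theta$ by (8). Together with (23) this yields
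$$\|E^\perp_{\theta\bar\lambda}u_k(A)z\|^2\ge b^2U^2-18\theta U^2=18\theta U^2. \tag{25}$$
Also $\|E_{\theta\bar\lambda}u_k(A)z\|^2\le9U^2$. Since $d\nu/d\omega$ is non-decreasing, we obtain
$$\int_{t\le\theta\bar\lambda}u_k^2\,d\nu\le\frac1{2\theta}\int_{t>\theta\bar\lambda}u_k^2\,d\nu.$$
Therefore $\pi_k\le(1+1/(2\theta))/(\theta\bar\lambda)$, and by (7),
$$\frac1{\alpha_{k+1}}\le\frac1{\bar\lambda}\Big(1+\frac1\theta+\frac1{2\theta^2}\Big)\le\frac1{\theta^2\bar\lambda}.\qquad\square$$

### 6.3. Proof of Proposition 1

In case (b) put $\alpha:=\alpha_k$. Let $m\ge M$ be the smallest integer with $\delta_m\ge4\gamma_1\gamma_*\mathcal E/b$. Then
$$\delta_m\le\max\{2^M\sigma,\;8\gamma_1\gamma_*\mathcal E/b\},$$
so it suffices to bound the error by $C\delta_m$. Since $\delta_m\ge4\gamma_*\delta(\alpha)$, the properties of a profile give
$$\lambda_m\delta_m/\alpha\le\delta(\alpha),\qquad\lambda_m\le\alpha/(4\gamma_*). \tag{26}$$
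Both are trivial if $\alpha=\infty$.

*Step 1: condition (22) holds.* In case (a), the function $r_\alpha(t)$, respectively $e^{-t/(2\alpha)}$, is at least $1/2$ for $t\le\lambda_m$. Thus $\|E_{\lambda_m}x^\dagger\|\le2B(\alpha)\le b\delta_m$.

In case (b), $r_k(t)\ge1/2$ for $t\le\lambda_m$ by (17) and (26). We use $r_k(A)x^\dagger=x^\dagger-x_k+g_k(A)\varepsilon$ and $\|E_\lambda\varepsilon\|\le2\lambda\Delta(\lambda)$ to get
$$\|E_{\lambda_m}x^\dagger\|\le2\|x^\dagger-x_k\|+4\gamma_*\lambda_m\delta_m/\alpha\le4\gamma_*\mathcal E\le b\delta_m.$$

*Step 2: the rule does not stop too late.* Suppose $\alpha_l\le\lambda_m$. Every test at step $l$ then has $i\ge m$. Also $\alpha_l<\alpha$, so $B(\alpha_l)\le B(\alpha)$ in case (a) and $l>k$ in case (b). By (18) or (19),
$$D_l(\lambda_i)\le\gamma_1(\mathcal E+\delta_i)\le(b+\gamma_1)\delta_i\le\tau\delta_i.$$
Hence (10) holds at $l$. Since either $\alpha_l\to0$ or some residual vanishes, $\hat k$ is finite.

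If $\hat k\ge1$, then (10) fails at $\hat k-1$, and so $\alpha_{\hat k-1}>\lambda_m$. For **cg**, Lemma 6.2 gives $\alpha_{\hat k}\ge\theta^2\lambda_m$. For linear schemes $\alpha_{\hat k}\ge p\lambda_m$, where the case $\hat k=1$ uses $\bar\alpha\ge\lambda_0$.

Let $i_0$ be the smallest integer with $2^{-i_0}\le\theta^2$, respectively $2^{-i_0}\le p$, and put $n:=m+i_0$. In all cases, including $\hat k=0$, we have $\alpha_{\hat k}\ge\lambda_n$.

*Step 3: the error.* If $n\le J$, then $D_{\hat k}(\lambda_n)\le\tau\delta_n$ by (10). If $n>J$, then $\|x^\dagger\|\le\delta_n$, and (19) with $k=0$ gives $D_{\hat k}(\lambda_n)\le2\gamma_1\delta_n$. In both cases $A(x^\dagger-x_{\hat k})=\rho_{\hat k}-\varepsilon$ yields
$$\|E_{\lambda_n}^\perp(x^\dagger-x_{\hat k})\|\le2\big(D_{\hat k}(\lambda_n)+\Delta(\lambda_n)\big)\le(4\tau+2)\delta_n.$$
On the remaining part of the spectrum, (17) and Step 1 give
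$$\|E_{\lambda_n}(x^\dagger-x_{\hat k})\|\le\gamma_1\|E_{\lambda_m}x^\dagger\|+\frac{\gamma_*}{\lambda_n}\|E_{\lambda_n}\varepsilon\|\le(\gamma_1+2\gamma_*)\delta_n.$$
Since $\delta_n=2^{i_0}\delta_m$, this proves (11). □

### 6.4. Proof of Lemma 3.1

We use three standard properties of Gaussian measures, see [15, Ch. 3] and [1].

**Fact 2.** *Let $G$ be a centered Gaussian element of $X$ whose covariance operator has norm $v$. For $u>0$ and $x\in X$,*
$$\mathbb P\big[\|G\|>\|G\|_2+u\big]\le e^{-u^2/(2v)},\qquad\|G\|_q\le C(q)\|G\|_2,$$
*and (Anderson's inequality) $\mathbb P[\|x-G\|\le u]\le\mathbb P[\|G\|\le u]$.*

Let $G:=(A+\lambda_i)^{-1}\zeta$, so that $\|G\|_2^2=\mathcal V(\lambda_i)$. For some $j$ we have $v=s_j/(s_j+\lambda_i)^2\le1/s_j$. Therefore $\mathcal W(\lambda_i)\ge v\,\ell(s_j)\ge v\log v$.

Put $\kappa':=\kappa/(1+\kappa)$. From $\delta_i\ge\delta_\sigma(\lambda_i)$ we get
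$$2^i-\sqrt{\mathcal V(\lambda_i)}\ge\kappa'2^i+\sqrt{(q+1)\mathcal W(\lambda_i)}.$$
Fact 2 and the bound $e^{-y}\le C(q)\,y^{-(q+1)/2}$ give
$$\mathbb P[\Delta(\lambda_i)>\delta_i]\le\exp\Big(-\frac{\kappa'^24^i}{2v}\Big)\,v^{-(q+1)/2}\le C(q,\kappa)\,2^{-i(q+1)}.$$
It remains to take expectations in
$$2^{qM}\le1+\sum_{i\ge0}2^{q(i+1)}\mathbf 1\{\Delta(\lambda_i)>\delta_i\}.\qquad\square$$

### 6.5. Proof of Theorem 2

Let $F(\lambda)$ be either $\mathcal N(\lambda)/\lambda$ or $\mathcal V(\lambda)$. We have $s^2F(s)/(s+\lambda)^2\le F(s+\lambda)\le F(\lambda)$, and consequently
$$\ell(s_j)\le Ks_jF(s_j)\ \text{ for all } j\quad\Longrightarrow\quad\mathcal W\le KF. \tag{27}$$
With (3) and Corollary 1, this shows that 1 implies 2, and also the assertion on linear schemes. Clearly 2 implies 3.

For the remaining implication we use a two-point argument of the kind introduced in [16, 4]. Tsybakov [21] established a logarithmic price of adaptation for exponentially ill-posed problems.

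**Lemma 6.3.** *Fix $c,K>0$. Let $s=s_j$ and $a>0$, and define $\sigma$ by $a^2s/\sigma^2=c\,\ell(s)$. Suppose an estimator satisfies $\mathbb E\|\hat x\|\le Kas^{2c}$ at $x^\dagger=0$. If $s$ is small enough, depending only on $c$ and $K$, then $\mathbb E\|\hat x-x^\dagger\|\ge a/4$ at $x^\dagger=ae_j$.*

*Proof.* Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the data at $0$ and at $ae_j$. The likelihood ratio has second moment $\exp(a^2s/\sigma^2)=(e/s)^c$ under $\mathbb P_0$. By the Cauchy–Schwarz and Markov inequalities,
$$\mathbb P_1[\|\hat x\|\ge a/2]^2\le(e/s)^c\cdot2Ks^{2c}.$$
For small $s$ this is at most $1/4$. Then $\|\hat x-ae_j\|\ge a/2$ with $\mathbb P_1$-probability at least $1/2$. □

Suppose that 3 holds and 1 fails. Along a subsequence of eigenvalues $s=s_j\to0$ we have $\eta:=\mathcal N(s)/\ell(s)\to0$. Fix $\vartheta\in(\mu/\mu',1)$ and put
$$2c:=\min\{\vartheta\mu'-\mu,\,(1-\vartheta)/2\},\qquad a:=s^\mu.$$
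Choose $\sigma$ as in Lemma 6.3. Then $\sigma\to0$ and $\sigma\sqrt{\mathcal N(s)/s}=a\sqrt{\eta/c}$. Taking $\lambda=s^\vartheta$ in (4), we get eventually
$$R_{t^{\mu'}}(\sigma)\le s^{\vartheta\mu'}+a\sqrt{\eta/c}\;s^{(1-\vartheta)/2}\le2as^{2c}.$$
As $0\in A_{t^{\mu'}}$, Lemma 6.3 shows that the risk at $ae_j\in A_{t^\mu}$ is eventually at least $a/4$.

On the other hand, taking $\lambda=s/L$ with any fixed $L\ge1$ gives
$$R_{t^\mu}(\sigma)\le a\big(L^{-\mu}+L\sqrt{\eta/c}\big).$$
Hence $R_{t^\mu}(\sigma)=o(a)$, which contradicts 3. □

### 6.6. Proof of Theorem 3

Clearly 2 implies 3.

*1 implies 2.* Let $K$ be the supremum in condition 1, and put $d(\lambda):=\lambda^{-1}\sum_{s_j\le\lambda}s_j$. Constants may now depend on $A$, but not on $x^\dagger$ or $\sigma$.

For $\lambda<1$ let $s$ be the smallest eigenvalue larger than $\lambda$. Applying Assumption 2 at $\lambda'\uparrow s$ gives
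$$K_0\lambda d(\lambda)\ge s^2\mathcal V(s)\ge s\ell(s)/K\ge\lambda\ell(\lambda)/K.$$
Using also (27) and Assumption 2, we obtain, for $\lambda<1$,
$$d(\lambda)\ge\frac{\ell(\lambda)}{KK_0},\qquad\delta_\sigma(\lambda)\le C\sigma\sqrt{d(\lambda)/\lambda}. \tag{28}$$

*Step 1: on the lower spectrum, all **cg** filters lie in one compact class.* Let $\mathcal H$ be the set of $1$-Lipschitz functions from $[0,1]$ to $[1/4,1]$. Given $k\ge1$, choose $\lambda=2^{-n}$, $n\ge2$, with $2\lambda<\alpha_k\le4\lambda$. By (6),
$$1/r_k(t)=1+\sum_{i\ge1}c_it^i\quad(0\le t<\alpha_k),\qquad c_1=\alpha_k^{-1},\quad0\le c_i\le\alpha_k^{-i}.$$
Hence $h:=g_k/r_k=\sum_{i\ge1}c_it^{i-1}$ satisfies $\alpha_k^{-1}\le h\le2\alpha_k^{-1}$ and $0\le h'\le4\alpha_k^{-2}$ on $[0,\lambda]$. Thus $H(y):=\lambda h(\lambda y)$ belongs to $\mathcal H$. Since $r_k\ge1/2$ on $[0,\lambda]$,
$$\|x^\dagger-x_k\|\ge\tfrac12\Phi_\lambda(H),\qquad\Phi_\lambda(H):=\big\|E_\lambda x^\dagger-\sigma\lambda^{-1}H(A/\lambda)E_\lambda\zeta\big\|. \tag{29}$$

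*Step 2: a small-ball bound, uniform over $\mathcal H$.* Fix $\lambda=2^{-n}$, write $d=d(\lambda)$, and put
$$S:=\|E_\lambda\zeta\|^2/\lambda=\sum_{s_j\le\lambda}(s_j/\lambda)\,\xi_j^2.$$
For $L>1$, Fact 2 gives $\mathbb P[S>L^2d]\le e^{-(L-1)^2d/2}$. For $w>0$, the inequality $1+ya\ge(1+y)^a$ ($y\ge0$, $0\le a\le1$) gives
$$\mathbb P[S\le w^2d]\le e^{d/2}\,\mathbb E\,e^{-S/(2w^2)}\le e^{d/2}(1+w^{-2})^{-d/2}\le(\sqrt e\,w)^d.$$
For $\eta>0$ consider the event
$$\Omega_n:=\Big\{\min_{H\in\mathcal H}\Phi_\lambda(H)\le\eta\sigma\sqrt{d/\lambda}\Big\}.$$
By the Arzelà–Ascoli theorem, $\mathcal H$ contains a finite $(\eta/L)$-net $\mathcal H_0$ for the supremum norm. This net does not depend on $n$. On $\Omega_n\cap\{S\le L^2d\}$, some $H\in\mathcal H_0$ satisfies $\Phi_\lambda(H)\le2\eta\sigma\sqrt{d/\lambda}$. For fixed $H$, Anderson's inequality and $H\ge1/4$ bound the probability of this by $\mathbb P[S\le(8\eta)^2d]$. Therefore
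$$\mathbb P[\Omega_n]\le e^{-(L-1)^2d/2}+|\mathcal H_0|\,(8\sqrt e\,\eta)^d.$$
By (28), $d\ge n\log2/(KK_0)$. So we can fix $L$ large and $\eta$ small, independently of $n$, $\sigma$ and $x^\dagger$, such that $\mathbb P[\Omega_n]\le C2^{-n(q+1)}$. Then $Z'':=\sup_n2^n\mathbf 1_{\Omega_n}$ satisfies $\|Z''\|_q\le C$.

*Step 3: conclusion.* Let $k\ge1$, with $n$ and $\lambda$ as in Step 1. Outside $\Omega_n$, (28) and (29) give
$$\delta_\sigma(\alpha_k)\le\delta_\sigma(\lambda)\le C\|x^\dagger-x_k\|.$$
On $\Omega_n$ we have $\delta_\sigma(\alpha_k)\le2^n\delta_\sigma(1)\le C\sigma Z''$. Finally, $\delta_\sigma(\alpha_0)=0$. Inserting these bounds in (14) proves (16) with $Z':=Z+Z''$.

*3 implies 1.* Almost surely $\sum_j\xi_j^2/s_j=\infty$, so the realized function $\Delta$ is itself a noise profile. We apply Proposition 1(a) with $\delta=\Delta$, $M=0$ and $J=\infty$. With Fact 2 this gives, for every $\alpha>0$,
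$$\big\|\inf_k\|x^\dagger-x_k\|\big\|_q\le C\big(B(\alpha)+\sigma\sqrt{\mathcal V(\alpha)}+\sigma\big). \tag{30}$$

Suppose that 3 holds and that $\eta:=s\mathcal V(s)/\ell(s)\to0$ along eigenvalues $s=s_j\to0$. Take $a=1$, $c=1/4$ and $\sigma^2=4s/\ell(s)$. At $x^\dagger=0$ the iterate $x_0$ is exact, so 3 gives $\mathbb E\|\hat x^\sigma\|\le C\sigma\le2Cs^{1/2}$. By Lemma 6.3, the risk at $x^\dagger=e_j$ is eventually at least $1/4$.

However, 3 and (30) with $\alpha=s/L$, $L\ge1$, bound this risk by $C(e^{-L/2}+2L\sqrt\eta+\sigma)$. Choosing first $L$ and then $j$ large gives a contradiction. □

### 6.7. Proof of Proposition 2

The minimization property (5) and the choice $d\nu=t\,d\omega$ were needed only for (18), (19) and (25). We prove these for CGNE, with $\gamma_1:=4$ and $\gamma_*:=1$. For $\tau\ge22$ we then have $b=1$ and $\theta=1/36$. The proof of (20) applies unchanged with $\nu=\omega$.

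*Proof of (18).* Let $a=t_{1,l}\ge\lambda$ and $w=(t+\lambda)^{-2}$. For $t>a$ we have $(t+\lambda)^2\ge4(t-a)(a+\lambda)$. Orthogonality of $r_l$ to $r_l/(a-t)$ therefore gives
$$\int_{t>a}w\,r_l^2\,d\omega\le\frac1{4(a+\lambda)}\int_{t<a}\frac{r_l^2}{a-t}\,d\omega\le\frac12\int_{t<a}w\,r_l^2\frac a{a-t}\,d\omega.$$
So (21) holds with an additional factor $3/2$.

*Proof of (19).* Let $l>k$ and $\lambda\le\alpha_l$, and put
$$f:=x_l-x_k=\sum_{j=k}^{l-1}\pi_ju_j(A)z.$$
By (20), $\langle(A+\lambda)^{-1}\rho_l,f\rangle\ge0$. Since $Af=\rho_k-\rho_l$,
$$Q:=\langle(A+\lambda)^{-1}Af,f\rangle\le D_k(\lambda)\|f\|.$$
On $(0,\lambda/2]$ we have $|g_l-g_k|\le1/\lambda$ and $r_k\ge1/2$ by (8). Hence $\|E_{\lambda/2}f\|\le3D_k(\lambda)$. Also $\|E^\perp_{\lambda/2}f\|^2\le3Q$. It follows that
$$\|f\|^2\le3D_k(\lambda)\|f\|+9D_k(\lambda)^2,$$
so $\|f\|\le5D_k(\lambda)$. We conclude that $D_l(\lambda)\le D_k(\lambda)+\sqrt Q\le4D_k(\lambda)$.

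*Proof of (25).* Put $P:=\|u_k(A)z\|$ and let $\lambda\le\alpha_k$. The polynomial $(u_k-r_k)/t$ has degree less than $k$, so it is orthogonal to $r_k$. Thus
$$\int\frac{u_k^2-r_k^2}t\,d\omega=\int\frac{(u_k-r_k)^2}t\,d\omega\ge0.$$
On $(0,\lambda/2]$, (8) gives $u_k^2-r_k^2\le2t/\lambda$ and $u_k\ge1/2$. Therefore
$$\int_{t>\lambda/2}\frac{r_k^2}t\,d\omega\le\frac2\lambda\int_{t>\lambda/2}u_k^2\,d\omega+\frac2\lambda\,\omega\big((0,\lambda/2]\big)\le\frac{8P^2}\lambda.$$
Using $(t+\lambda)^2\ge4t\lambda$ for $t>\lambda/2$, and $\omega((0,\lambda/2])\le4P^2$, we obtain $\lambda^2D_k(\lambda)^2\le6P^2$. In particular,
$$P\ge\tfrac25\,\lambda D_k(\lambda)\qquad(\lambda\le\alpha_k).$$

Now let $i$, $\bar\lambda$ and $U$ be as in the proof of Lemma 6.2. If $i\le m$, then $P\ge\frac25\tau U\ge4U$. If $i>m$, then (24) gives
$$\tau\delta_i<D_k(\lambda_i)\le2\delta_i+2D_k(\bar\lambda).$$
Hence $D_k(\bar\lambda)\ge10\delta_m$, and again $P\ge4U$. By (8) and (23),
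$$\|E^\perp_{\theta\bar\lambda}u_k(A)z\|^2\ge16U^2-9U^2\ge18\theta U^2,$$
which is (25). □
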